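# A universal formulation of almost linear size for integer hulls with a fixed number of variables and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm P=\{x\in\mathbb R^n\mid Ax=b;\ x\ge0\}$ be compact, where the entries of $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ have at most $L$ binary digits. For fixed $m$ and $n$, we show that the integer hull of $\mathrm P$ equals $\{\mathrm Eq\mid \mathrm Mq=r;\ q\ge0\}$, where $\mathrm M,\mathrm E$ have entries $0,\pm1$, only $L^{1+o(1)}$ of them nonzero. These matrices depend on $m,n,L$ alone, and $r$ simply lists the digits of $A$ and $b$. Lasserre's explicit formulation has size exponential in $L$, and in dimension $d$ the hull can have on the order of $L^{d-1}$ vertices. The exponent $1$ is optimal among formulations with entries $0,\pm1$.

## 1. Introduction

We study the polytope behind the integer program
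$$\max\{c'x\mid Ax=b;\ x\in\mathbb N^n\}.\tag{1.1}$$
Here $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ have entries of absolute value less than $2^L$, and $\mathrm P=\{x\ge0\mid Ax=b\}$ is compact. The *integer hull* $\mathrm P_1$ is the convex hull of $\mathrm P\cap\mathbb Z^n$.

Lasserre [14, Theorem 3.3] obtained a representation
$$\mathrm P_1=\mathrm E(\Omega),\qquad \Omega=\{q\mid \mathrm Mq=r;\ q\ge0\},\tag{1.2}$$
in which $\mathrm M,\mathrm E,r$ have entries $0,\pm1$ and are read off from the data. Its size is exponential in $L$, even for fixed $m$ and $n$. The later dynamic programs of Eisenbrand and Weismantel [8] and of Jansen and Rohwedder [11] depend more mildly on $b$, but are still exponential in $L$. Eisenbrand and Rothvoss [7] describe integer hulls for varying right-hand sides, with the largest entry of $A$ as a parameter.

In fixed dimension $d$ one can instead list the vertices of the hull. Cook, Hartmann, Kannan and McDiarmid [5] showed that there are $O(L^{d-1})$ of them when the number of inequalities is also fixed. Bárány, Howe and Lovász [3] showed that this order is attained. More recently, Bhardwaj and Narayanan [4] reached the hull with polynomially many split cuts, the polynomial depending on the dimension.

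Optimization in fixed dimension is fast by Lenstra's algorithm [16], but a fast algorithm does not in general give a small representation (1.2). It gives a linear program that is correct for special objectives [1], or a pair of linear programs whose optimal values must be subtracted [12].

**Contribution.** For fixed $m,n$ we strengthen (1.2) in two ways (Theorem 3.3).

- The number of rows, columns and nonzero entries is $L^{1+o(1)}$. No formulation with entries $0,\pm1$ can improve the exponent $1$ (Remark 3.4).
- The matrices $\mathrm M,\mathrm E$ are *universal*: one pair serves all data $A,b$ of length $L$. The data enter only through $r$, which lists their binary digits.

If only $d=\dim\mathrm P$ is fixed, we obtain a formulation with $O(n^{\lfloor d/2\rfloor}(\log\Delta)^{1+\varepsilon})$ inequalities, where $\Delta$ bounds the minors of $[A\ b]$ (Corollary 3.5).

The hidden constants depend on the fixed parameters, and we do not estimate them. The formulation of [14] remains preferable when $n$ is large and $b$ is small. Its matrix is also totally unimodular, which we do not claim for ours.

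The construction simulates Lenstra's algorithm by linear constraints. A fractional solution may mix a relevant run of the algorithm with an irrelevant one. We arrange that this is possible only at the price of a large slack in the inequality to be proved, and that the slack exceeds the resulting error.

Bounding the error of a simulated circuit by the Hamming distance of its inputs is an idea of Hrubeš [10]. Grouping well-separated vertices into one formulation appears in Kwan, Sauermann and Zhao [13]. We also use the geometric cells of [5], Balas's disjunctive formulation [2], and a decomposition of an affine function in the manner of Frank and Tardos [9].

## 2. Notation and preliminary results

Logarithms are to base $2$. Dimensions are constants, and asymptotic notation refers to a length parameter $D\ge2$. An affine map is *integral* if all its coefficients, including the constant terms, are integers. Simplices are full-dimensional in their ambient space and have ordered vertices. We write $\lambda_j(y)$ for the barycentric coordinates of $y$. Rational data are encoded by numerators and denominators in fields of fixed length.

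A *piece* in $\mathbb R^d$, of dimension $k$, is a pair $(\iota,\tau)$, where $\iota:\mathbb R^k\to\mathbb R^d$ is an injective integral affine map and $\tau\subset\mathbb R^k$ is a simplex. It *holds* the points of $\iota(\tau\cap\mathbb Z^k)$.

In a Boolean circuit, we allow a gate with $k$ inputs to compute any function, and we give it size $(k+1)2^k$. A family of circuits with $O(D)$ inputs and outputs is *tame* if it has size $D^{1+o(1)}$ and at most
$$\Lambda=2^{O(D/\log^{1/3}D)}$$
directed paths from inputs to outputs. Below, $\Lambda$ always denotes a factor of this order.

A composition of boundedly many tame circuits is tame. Addition, multiplication, division with remainder, comparison, shifting and finding the leading digit of $O(D)$-bit integers have circuits of fan-in two, size $D\log^{O(1)}D$ and depth $\log^{O(1)}D$; see [20, Chapter 3]. Hence $O(\log D)$ such operations form a tame circuit. In particular, tame circuits find vertices, facets, triangulations and barycentric coordinates for polytopes given by $O(1)$ inequalities with $O(D)$ bits.

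### 2.1. Preliminary result

**Theorem 2.1.** *Let $R\subset\mathbb R^d$ be a polytope given by $O(1)$ inequalities with $O(D)$ bits, including a bounding box. Tame circuits perform the following tasks.*

(a) *If $\dim R=d$, find a unimodular affine map $\Phi$, a point $p\in[0,1]^d$ and integers $e_1\ge\dots\ge e_d$ such that*
$$p+C_0^{-1}\Pi\ \subseteq\ \Phi(R)\ \subseteq\ p+C_0\Pi,\qquad \Pi=\prod_j[-2^{e_j},2^{e_j}],\tag{2.1}$$
*where $C_0$ depends only on $d$.*

(b) *Find an integer point of $R$, or report that there is none.*

(c) *Let $1\le a=O(D)$ be a prescribed integer, and suppose $R\subseteq[-2^a,2^a]^d$. Find $O(1)$ pieces $(\iota,\tau)$, each with $O(a)$ bits and with $\iota(\tau)\subseteq R$, that together hold all integer points of $R$. The pieces of dimension $d$ satisfy $\iota=\mathrm{id}$ and $\tau+2^{-O(a)}[-1,1]^d\subseteq R$.*

We write $e_j(R)$ for the integers returned in (a). By (2.1), $2^{-e_1(R)}$ is within a constant factor of the length of a shortest nonzero integer vector in the norm with unit ball $R-R$. Hence, for full-dimensional polytopes,
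$$R_1\subseteq R\quad\Longrightarrow\quad e_1(R_1)\le e_1(R)+O(1).\tag{2.2}$$
The theorem is proved in §2.3. We first explain why the number of paths matters.

### 2.2. Discussion

(a) *Systems.* Let $X$ be a finite set; eventually it will consist of triples $(A,b,x)$. A *system* on $X$ is a list of homogeneous linear equations and inequalities in nonnegative variables, with coefficients $0,\pm1$. For each element of $X$, every variable has an *intended value*, and these values form a solution. One variable, denoted $\mathbf 1$, always has intended value $1$.

The size of a system counts its variables and nonzero coefficients. By Horner's rule, multiplying a variable by $2^{\pm k}$, or forming $\sum_{l\le k}2^{-l}y_l$, adds $O(k)$ to the size. An inequality between linear forms will always mean an inequality valid for *all* solutions, intended or not.

(b) *Splittings.* Given a partition of $X$, possibly with empty parts, make one copy of the system for each part. Require every original variable to equal the sum of its copies. The copies are the *children* of this *splitting*. Each child may be enlarged by variables and constraints that are valid on its part. Intended values extend to the whole construction, being zero in a child for elements outside its part.

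A node may have several splittings, which share only the variables of that node. A child copies only its parent's own system, and not the parent's splittings. Iteration gives a *tree* of systems, all imposed simultaneously.

A *cut* below a node is obtained by starting with that node and repeatedly replacing a node by the children of one of its splittings. A linear form equals the sum of its copies over any cut.

(c) *References.* A *bit* is a variable $z\le\mathbf 1$ with intended values in $\{0,1\}$. Given a string $\zeta$ of bits and a fixed $0$-$1$ string $\zeta^*$, called the *reference*, put
$$\delta(\zeta)=\sum_{\zeta_l^*=0}\zeta_l+\sum_{\zeta_l^*=1}(\mathbf 1-\zeta_l)\ \ge0.$$
We identify objects with their codes, and write $\delta(\sigma)$, $\sigma^*$ and so on. References occur only in the analysis, never in the constraints.

A system has *coordinates* for a point of a simplex $\sigma$ if it has variables $\lambda_j^\sigma$, constrained by $\sum_j\lambda_j^\sigma=\mathbf 1$, whose intended values are the barycentric coordinates of that point. If $\sigma^*$ has vertices $v_j^*$ and $f$ is affine, put
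$$f[\sigma]=\sum_j f(v_j^*)\lambda_j^\sigma .$$

**Proposition 2.2.** *Let a system contain a string $\zeta$ of $O(D)$ bits. Each of the following can be achieved by adding $D^{1+o(1)}$ to its size.*

(a) *The output $\xi$ of a tame circuit with input $\zeta$ is represented by bits, and $\delta(\xi)\le\Lambda\delta(\zeta)$. Here $\zeta^*$ is arbitrary and $\xi^*$ is the corresponding output.*

(b) *Suppose a tame circuit computes from $\zeta$ simplices $\sigma,\tau$ and an affine map $\psi$ with*
$$\psi(\tau)\subseteq\{y\in\sigma\mid\lambda_j(y)\le\epsilon_j\ \text{for all }j\}.\tag{2.3}$$
*Each $\epsilon_j$ is fixed, and is either $0$ or a power of two in $[2^{-O(D)},1]$. Suppose the system has coordinates for a point $y\in\tau$ and for $\psi(y)\in\sigma$. Then, for every reference satisfying (2.3), every affine $f$ and every $\beta\in\mathbb R$,*
$$\big|f[\sigma]-(f\circ\psi^*)[\tau]\big|\le\Lambda\,\delta(\zeta)\sum_j\epsilon_j\,|f(v_j^*)+\beta|.\tag{2.4}$$

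*Proof.* (a) For each gate, introduce one variable per input pattern. Require these variables to sum to $\mathbf 1$. Require each input or output bit of the gate to equal the sum over the patterns that give it the value $1$. A pattern whose output differs from the reference has an input that differs from the reference. So $\delta$ of the output is at most the sum of $\delta$ over the inputs. Expanding this bound gives one term for each path.

(b) For a bit $z$ and a variable $u\le\mathbf 1$, introduce a product variable $[zu]$ with McCormick's inequalities [17]:
$$[zu]\le u,\qquad [zu]\le z,\qquad [zu]\ge u+z-\mathbf 1 .$$
They imply $|[zu]-z^*u|\le\delta(z)$.

Next let $\mu\in[0,1]$ be a rational number computed by a tame circuit. Normalize it as $\mu=s/t$, with finite binary expansions $s=\sum2^{-l}s_l$ and $t=\sum2^{-l}t_l$, where $1/2\le t<1$. Introduce a variable $w\le\mathbf 1$ with intended value $\mu u$, and impose
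$$\sum_l2^{-l}[t_lw]=\sum_l2^{-l}[s_lu].$$
Then $|t^*w-s^*u|\le\delta(s)+\delta(t)$, and so $|w-\mu^*u|\le\Lambda\delta(\zeta)$. Denote $w$ by $[\mu u]$.

Write the $j$th barycentric coordinate of the image of the $k$th vertex of $\tau$ as $\epsilon_j\mu_{jk}$, with $\mu_{jk}\in[0,1]$. Impose $\lambda_j^\sigma=\epsilon_j\sum_k[\mu_{jk}\lambda_k^\tau]$. This gives
$$\Big|\lambda_j^\sigma-\epsilon_j\sum_k\mu_{jk}^*\lambda_k^\tau\Big|\le\epsilon_j\Lambda\delta(\zeta).$$
Multiply by $f(v_j^*)+\beta$ and sum over $j$. On the left $\beta$ cancels, because both sets of coordinates sum to $\mathbf 1$. $\square$

Whenever a part of a splitting is defined by prescribed outputs of a circuit, we add the circuit to that child and fix those output bits to $0$ or $\mathbf 1$. The child *conflicts* with the reference if $\zeta^*$ produces different values of those bits. By (a),
$$\mathbf 1\le\Lambda\delta(\zeta)\quad\text{in a conflicting child.}\tag{2.5}$$
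Splitting *by piece* means splitting according to the index and dimension of the first listed piece that holds the given point. The existence and dimension of that piece are then prescribed outputs.

### 2.3. Proof of Theorem 2.1

We follow the fast reduction methods of Schönhage [19] and of Eisenbrand and Rote [6], together with [15, 16]. The additional point is to count paths.

*Reduction in the plane.* Let $SL_2(\mathbb Z)$ act on the upper half-plane. It acts by hyperbolic isometries, and $\ln\operatorname{Im}z$ is $1$-Lipschitz. For each power of two $S$ with $2\le S=O(D)$, we construct a circuit $G_S$. Its input is
$$z=2^{-e}(k+\mathrm i),\qquad 0\le e\le S,\quad 0\le k<2^e,$$
and its output is $U\in SL_2(\mathbb Z)$ with $\operatorname{Im}Uz\ge1/2$. The bottom row $(u,v)$ of any such $U$ satisfies
$$|uz+v|^2\le2\operatorname{Im}z.\tag{2.6}$$
After the top row is reduced modulo the bottom row, $U$ therefore has $O(S)$ bits.

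With $O(1)$ further arithmetic operations, $G_S$ solves the same problem for every $z\in\mathbb Q(\mathrm i)$ with $\operatorname{Im}z\ge2^{-S-1}$. Indeed, if $\operatorname{Im}z<1/2$, an integer translate of $z$ is at bounded hyperbolic distance from an admissible input. The matrix returned for that input raises the imaginary part of the translate above a positive constant. While the imaginary part is below $1/2$, translating to $|\operatorname{Re}z|\le1/2$ and applying $z\mapsto-1/z$ at least doubles it.

To construct $G_{2S}$, first solve the problem for $\operatorname{Re}z+\mathrm i\max(\operatorname{Im}z,2^{-S})$, obtaining $U_1$. This point is within distance $S\ln2$ of $z$, so $\operatorname{Im}U_1z\ge2^{-S-1}$. A second copy of $G_S$ finishes the task.

Let $S_0$ be the power of two in $(\sqrt{\log D},2\sqrt{\log D}]$. For $S\le S_0$, compute each output bit by a single gate, of size $2^{O(S_0)}=D^{o(1)}$. For larger $S$, use the recursion. Then $G_S$ has size $SD^{o(1)}$. The logarithm $\omega(S)$ of its number of paths is $O(\log S)$ for $S\le S_0$, and thereafter
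$$\omega(2S)\le2\omega(S)+\log^{O(1)}S.$$
Consequently $\omega(S)=O(S\log^{O(1)}S_0/S_0)=O(S/\log^{1/3}D)$ for $S\ge S_0$.

*Reduction in dimension $d$.* Consider a positive definite integral quadratic form with $O(D)$ bits. For a basis $y_1,\dots,y_d$ of $\mathbb Z^d$, let $\tilde y_j$ be the Gram–Schmidt vectors. The Gram determinants $\Delta_j=\prod_{i\le j}|\tilde y_i|^2$ are positive integers. Call the basis *$S$-reduced* if $|\tilde y_j|\le2^S|\tilde y_{j+1}|$ for all $j$. The standard basis is $S$-reduced for a power of two $S=O(D)$.

We pass from a $2S$-reduced basis to an $S$-reduced one, for $S\ge2$, as follows. If the condition fails at $j$, let $\mu$ be the Gram–Schmidt coefficient of $y_{j+1}$ on $\tilde y_j$. Apply planar reduction to $z=\mu+\mathrm i2^{-S}$. Use the resulting matrix to replace $y_j,y_{j+1}$ by an equivalent pair whose first vector is $uy_{j+1}+vy_j$, and size-reduce. By (2.6), this multiplies $\Delta_j$ by at most $2^{1-S}\le2^{-S/2}$. The other Gram determinants are unchanged.

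Every sublattice of rank $j$ has determinant at least the product of the $j$ smallest $|\tilde y_i|$, as one sees from a basis in echelon form. Apply this to the initial $2S$-reduced basis. It shows that $\Delta_j$ can decrease by at most a factor $2^{O(S)}$ in total. Thus $O(1)$ steps suffice for each $S$.

All numbers keep $O(D)$ bits, since the $\Delta_j$ never increase and the bases are size-reduced. Altogether we use $O(\log D)$ arithmetic operations and $O(1)$ copies of each $G_S$, so the circuit is tame. The final basis is $2$-reduced and size-reduced, and so has bounded orthogonality defect. Hence $|\sum_jz_jy_j|$ is within a constant factor of $\max_j|z_j||y_j|$ for all $z\in\mathbb R^d$.

(a) Choose a simplex of largest volume on the vertices of $R$. Then $R$ lies in its $(d+2)$-fold dilate about its centroid. The sum of the squared linear parts of its barycentric coordinates defines a Euclidean norm whose unit ball, centred at the centroid, approximates $R$ within constant factors. Reduce $\mathbb Z^d$ in this norm, choose $e_j$ with $1\le2^{e_j}|y_j|\le2$, and sort. Coordinates in the reduced basis, followed by an integer translation, give $\Phi$.

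(b) Write the inequalities with integer coefficients and relax each by $1/2$. This preserves the integer points. If the result is not full-dimensional, there are none. Otherwise apply (a). If $2^{e_d}\ge C_0$, the inner box in (2.1) contains the origin. If not, only $O(1)$ integer values of the last coordinate are possible, and we use induction on $d$.

(c) We use induction on $d$, the case $d=0$ being trivial. Put $N=2^a$. Call a polytope in $[-N,N]^d$ *flat* if its integer points lie in a hyperplane.

With $O(1)$ applications of (b) we find an affine basis of these points: repeatedly look for an integer point that violates, by at least $1$, an integer equation of the current affine hull. If there are no integer points, no pieces are needed. Otherwise, for a flat polytope, we obtain a hyperplane $w'y=w'y^0$ containing them, where $w$ and $y^0$ are integral and have $O(a)$ bits.

For $w_2\ne0$, apply planar reduction to $w_1/w_2+\mathrm i2^{-S}$, where $S=O(a)$ and $2^{1-S}<w_2^{-2}$. Then (2.6) forces $uw_1+vw_2=0$. At most $d-1$ such unimodular operations annihilate all but one entry of $w$. They give a parametrization, with $O(a)$ bits, of the integer points of the hyperplane by $\mathbb Z^{d-1}$. The preimage of the polytope lies in a box of radius $2^{O(a)}$. So flat polytopes are covered by induction.

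If $R$ is not flat, triangulate it. A simplex of the triangulation that is not flat has volume at least $1/d!$, so its barycentric coordinates are $O(N^{d-1})$-Lipschitz. Let $\epsilon$ be a sufficiently small constant times $N^{-d}$. Each strip $\{\lambda_j\le3\epsilon\}$ of this simplex has volume at most $3d\epsilon(2N)^d<1/d!$, and is therefore flat.

Finally, round the vertices of $\{\min_j\lambda_j\ge2\epsilon\}$ to $O(a)$ binary digits, changing their barycentric coordinates by at most a small constant times $\epsilon$. The resulting simplex $\tau$ satisfies
$$\{\min_j\lambda_j\ge3\epsilon\}\subseteq\tau\subseteq\{\min_j\lambda_j\ge\epsilon\}.$$
It contains the remaining integer points and has the required margin. $\square$

## 3. Main result

We first construct a system for a simplex. The integer hull of $\mathrm P$ is treated in §3.2, and arbitrary $m,n$ in §3.3.

### 3.1. A linear system for a simplex

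A *$(d,D)$-system* contains at most $D$ bits encoding a simplex $\sigma\subset\mathbb R^d$, and coordinates for an *integer* point $x\in\sigma$. It may contain other variables too. We want to attach a tree that implies every valid inequality $f\ge0$. For the induction, the tree must also locate the points where $f=0$.

To this end, each node has a *label* $\ell$. This is a string of bits encoding a chain of injective integral affine maps, whose composition has an image $Z(\ell)\subseteq\mathbb R^d$ containing $x$. The number, dimensions and code lengths of the maps are fixed for each node. Unless stated otherwise the chain is empty, and $Z(\ell)=\mathbb R^d$.

Fix an affine function $f$ and $\kappa>0$. A linear form $u$ at a node is *safe* for $f$ if some cut $\mathcal N$ below that node satisfies
$$u\ge\kappa\sum_{\nu\in\mathcal N}\chi_\nu.\tag{3.1}$$
Here each $\chi_\nu$ is either the variable $\mathbf 1$ of $\nu$, or $\delta(\ell)$ for the label of $\nu$ and a reference chain $\ell^*$ such that $f=0$ on $Z(\ell^*)$. Safe forms are nonnegative. We use three rules.

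- **(S1)** If $u\ge\kappa\mathbf 1$, then $u$ is safe.
- **(S2)** If $u\ge\sum_{\nu\in\mathcal N}u_\nu$ for a cut $\mathcal N$, and each $u_\nu$ is safe at $\nu$, then $u$ is safe.
- **(S3)** When we attach a tree for the simplex of a piece $(\iota,\tau)$ holding $x$, we prefix $\iota$ to its labels. If $u$ was safe for $f\circ\iota^*$, then $u+\kappa\delta(\iota)$ is safe for $f$.

The last rule holds because $\delta(\iota)$ is the sum of its copies over the cut. Put
$$\alpha_d=3^{-d-1},\qquad w_d(D)=1+D/(\log D)^{\alpha_d}.$$

**Proposition 3.1.** *There are integers $1\le c_0\le c_1\le\cdots$ with the following property. To every $(d,D)$-system one can attach a tree with $D^{o(1)}$ nodes, each exceeding its parent in size by at most $D^{1+o(1)}$, and with labels of $O(\log D)$ maps and $O(D)$ bits, such that*
$$f[\sigma]+2^{w_d(D)}\beta\,\delta(\sigma)\quad\text{is safe for }f.\tag{3.2}$$
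*This holds for every reference simplex $\sigma^*$, every integral affine $f$ that is nonnegative on $\sigma^*\cap\mathbb Z^d$, and all $\beta,\kappa$ such that $f\ge-\beta$ on $\sigma^*$ and $0<\kappa\le\min(\beta,2^{-c_dD})$.*

The proof is by induction on $d$, and then on $D$. For $d=0$, either $f=0$ and the empty label suffices, or $f\ge1$ and (S1) applies. Let $d\ge1$ and assume the result in smaller dimensions.

Choose an integer $h$ within a factor $2$ of $D/(\log D)^{2\alpha_d}$. Then
$$\Lambda=2^{o(h)},\quad w_k(O(D))=o(h)\ \ (k<d),\quad w_d(O(h))=o(h),\quad h=o(w_d(D)).\tag{3.3}$$

For simplices of a given code length $O(D)$, there is an integer $T=\Theta(D/h)$ such that every positive barycentric coordinate of an integer point exceeds $2^{-hT}$. The *type* of $x$ is the vector $t\in\{0,\dots,T-1,\infty\}^{d+1}$ defined by
$$2^{-h(t_j+1)}<\lambda_j(x)\le2^{-ht_j},$$
with $t_j=\infty$ if $\lambda_j(x)=0$. When we split by type, we add the corresponding weak inequalities for the variables $\lambda_j^\sigma$. Put
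$$B(t)=\{y\in\sigma\mid\lambda_j(y)\le2^{-ht_j}\ \text{for all }j\},$$
and let $B^*(t)$ be the corresponding subset of $\sigma^*$.

For a real affine $f\ge-\beta$ on $\sigma^*$, put $g_j=f(v_j^*)+\beta\ge0$. Call $t$ *far* if $g_j2^{-h(t_j+1)}>2\beta$ for some $j$. At a node of type $t$,
$$f[\sigma]\ge\beta\mathbf 1\ \text{ if $t$ is far},\qquad \sum_jg_j2^{-ht_j}\le2(d+1)2^h\beta\ \text{ otherwise}.\tag{3.4}$$

The following lemma deals with points known to lie in a proper affine subspace.

**Lemma 3.2.** *Let $D$ and $c_d$ be sufficiently large. Consider a $(d,O(D))$-system with $O(D)$ further bits encoding a proper affine subspace $Z\ni x$. One can attach a tree, with the size and label bounds of Proposition 3.1, such that*
$$f_1[\sigma]+2^{2h}\beta\big(\delta(\sigma)+\delta(Z)\big)\quad\text{is safe for }f.$$
*Here $\sigma^*,Z^*$ are any references of the same kind, $f$ is integral and nonnegative on $\sigma^*\cap\mathbb Z^d$, $f_1$ is a real affine function equal to $f$ on $Z^*$, $f_1\ge-\beta$ on $\sigma^*$, and $0<\kappa\le\min(\beta,2^{-c_dD})$.*

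*Proof.* Split by the type $t$ and by piece $(\iota,\tau)$ of $B(t)\cap Z$, using Theorem 2.1(c) with $a=O(D)$. The pieces have dimension less than $d$. In each child add coordinates for $\iota^{-1}(x)\in\tau$ and the constraints of Proposition 2.2(b) with $\epsilon_j=2^{-ht_j}$. Then attach the tree of Proposition 3.1 for $\tau$.

If the child conflicts with the reference, or $t$ is far for $f_1$, the form in question is at least $\beta\mathbf 1$, by (2.5) or (3.4). Otherwise $f_1\circ\iota^*=f\circ\iota^*$, and the error in (2.4) is at most $2^{h+o(h)}\beta(\delta(\sigma)+\delta(Z))$. By Proposition 2.2(a), the form is then at least
$$(f\circ\iota^*)[\tau]+2^h\beta\,\delta(\tau)+\kappa\,\delta(\iota).\tag{3.5}$$
This is safe by induction, (3.3) and (S3). Rule (S2) completes the proof. $\square$

*Proof of Proposition 3.1.* We describe each part of the tree together with its use. The tree never depends on $f$ or $\sigma^*$; only the choice of a cut does.

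**Small lengths.** Suppose $D<D_0$, a constant chosen below. Split according to the code of $\sigma$ and the point $x$. In each child, fix the bits of $\sigma$ and the coordinates to their intended multiples of $\mathbf 1$. Use as label the map $\mathbb R^0\to\{x\}$, with its bits fixed likewise.

If the code differs from that of $\sigma^*$, the form (3.2) is at least $\beta\mathbf 1$. Otherwise it equals $f(x)\mathbf 1$. This is safe by (S1) if $f(x)\ge1$, and by the label if $f(x)=0$.

From now on $D\ge D_0$. We may assume $f\not\equiv0$, since otherwise the empty label suffices. By (3.3), it is enough to show that
$$F:=f[\sigma]+2^{5h}\beta\,\delta(\sigma)$$
is safe. In any node that conflicts with $\sigma^*$, (2.5) gives $F\ge2^{2h}\beta\mathbf 1$.

**The boundary.** Split according to whether $x$ is interior to $\sigma$ and, if it is not, the first facet containing it. In the child of a facet, compute its hyperplane $Z$ and attach the tree of Lemma 3.2. Taking $f_1=f$ shows that $F$ is safe there.

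All remaining work takes place at the *interior node*, where we impose $\lambda_j^\sigma\ge2^{-hT}\mathbf 1$ for all $j$. Every nonzero value $f(v_j^*)$ has absolute value at least $2^{-D}$. If $f\ge0$ on $\sigma^*$, it follows that $F\ge2^{-D-hT}\mathbf 1\ge\kappa\mathbf 1$, for $c_d$ large. Otherwise we may decrease $\beta$ to
$$\beta=-\min_{\sigma^*}f\ \ge\ 2^{-D}\ \ge\ \kappa.$$

Let $s_j$ be the least nonnegative integer with $g_j2^{-hs_j}\le2^{4h}\beta$, and put $R=B^*(s)$. Some $g_j$ is zero, and then $s_j=0$. So $R$ is full-dimensional and contains a vertex $v$ of $\sigma^*$ with $f(v)=-\beta$. Moreover,
$$0\le f+\beta\le G:=(d+1)2^{4h}\beta\ \text{ on }R,\qquad g_j2^{-hs_j}>2^{3h}\beta\ \text{ if }s_j\ge1.\tag{3.6}$$
Let $Q$ be the constant specified in Case B.

**Case A: some $s_j\ge T$, or $e_1(R)\le Qh$.**

Let $\mathcal T$ be the set of types of the integer points of $R$ that are interior to $\sigma^*$. We claim that $|\mathcal T|\le K$, for a constant $K$ depending only on $d$ and $Q$.

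If some $s_j\ge T$, then $\mathcal T$ is empty. Otherwise (2.1) gives unimodular coordinates in which $R$ lies in a box of radius $2^{O(h)}$. Fix $j$ and list the points by increasing $\lambda_j$. Call a point *new* if it is outside the affine hull of its predecessors. There are at most $d+1$ new points. By Cramer's rule, every other point is an affine combination of the preceding new points, with coefficients of absolute value at most $2^{O(h)}$. Its coordinate $\lambda_j$ is therefore within a factor $2^{O(h)}$ of that of the last preceding new point. So $t_j$ takes $O(1)$ values, which proves the claim.

*Construction.* For each finite type $t$, Theorem 2.1 provides a tame circuit $\Gamma_t$ with input $\sigma$ that does the following.

1. It decides whether some integer point of $\sigma$ has type $t$. If so, some $t_j$ is zero, and $B(t)$ is full-dimensional.
2. It reports failure if $e_1(B(t))>(Q+1)h$.
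3. Otherwise it lists pieces in $B(t)$ that hold its integer points, whose simplices have $O(h)$ bits and whose maps have $O(D)$ bits.

For the last task, apply Theorem 2.1(c) to $\Phi(B(t))$ and compose the maps with $\Phi^{-1}$.

Write types with $O(\log T)$ binary digits. For every set $J$ of at most $K^2$ digit positions, make one splitting of the interior node. It distinguishes the digits of $t$ in $J$, and either failure or the index and dimension of the first piece of $\Gamma_t$ that holds $x$. It does not distinguish the other digits of $t$, and no circuit is added at this stage.

In each child with a piece, add bits for $(\iota,\tau)$ and coordinates for $\iota^{-1}(x)\in\tau$. Attach the tree of Proposition 3.1 for $\tau$. It exists by induction, because $\tau$ has $O(h)\le D/2$ bits.

Give every child one further splitting, by the full type $t$. In the grandchild of type $t$, add $\Gamma_t$ and prescribe its outputs: type $t$ occurs, and the failure or piece is as specified in the child. If there is a piece, equate its bits with the corresponding outputs of $\Gamma_t$, and add the constraints of Proposition 2.2(b) with $\epsilon_j=2^{-ht_j}$. No recursive tree is attached to these grandchildren.

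*Analysis.* Choose $J$ so that its digits distinguish all members of $\mathcal T$. Fix a child of this splitting. Call one of its grandchildren *plausible* if $t\ge s$ and it does not conflict with $\sigma^*$. A plausible grandchild has $t\in\mathcal T$, so there is at most one. In every other grandchild, (3.6) or the conflict gives
$$F\ge2^{2h}\beta\mathbf 1.\tag{3.7}$$
If there is no plausible grandchild, or if its type is far, summation gives $F\ge\beta\mathbf 1$ in the child.

Otherwise let $t$ be the plausible type. Since $B^*(t)\subseteq R$, (2.2) shows that $\Gamma_t$ does not fail on $\sigma^*$. So the child has a piece. Take the corresponding output of $\Gamma_t$ on $\sigma^*$ as the reference $(\iota^*,\tau^*)$, and let $u$ be the form (3.5) in the child. It is safe by induction, (3.3) and (S3).

In the plausible grandchild, $F\ge u$ by Proposition 2.2 and (3.4). In every grandchild, $u\le2^{2h}\beta\mathbf 1$, because $f\le2(d+1)2^h\beta$ on $B^*(t)$ and the piece has only $O(D)$ bits. By (3.7), $F\ge u$ holds in the other grandchildren too. Summing, we get $F\ge u$ in the child. Rule (S2) settles Case A.

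**Case B: all $s_j<T$ and $e_1(R)>Qh$.**

Let $C_1$ be a sufficiently large integer, depending only on $d$ and the constants of Theorem 2.1. Put
$$K_1=c_{d-1}C_1+1,\qquad K_2=d(K_1+3)+C_1+2,\qquad Q=5K_2^d.$$

The homothetic image of $R$ with centre $v$ and ratio $\beta/(2G)$ lies in $\{f<0\}$, so it contains no integer point. By (2.1), $e_d(R)\le4h+O(1)\le5h$. Consider the $d$ disjoint intervals $(a,K_2a]$ with $a=5hK_2^i$ and $0\le i<d$. None contains $e_1(R)$ or $e_d(R)$, so one of them contains no $e_j(R)$. Thus, for one such $a$ and some $1\le k<d$,
$$e_k>K_2a,\qquad e_{k+1}\le a.\tag{3.8}$$

*Construction.* Make one splitting of the interior node for every possible triple $(s,a,k)$. There are $T^{O(1)}$ triples. The parts are as follows.

If $x\notin B(s)$, distinguish the first $j$ with $\lambda_j(x)>2^{-hs_j}$, which has $s_j\ge1$, and impose $\lambda_j^\sigma\ge2^{-hs_j}\mathbf 1$. One further part consists of the cases where $x\in B(s)$ but $B(s)$ violates (3.8).

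In the remaining cases, let $\pi$ be the map $\Phi$ for $B(s)$, followed by projection onto the last $d-k$ coordinates. Then
$$\pi(B(s))\subseteq[-2^{2a},2^{2a}]^{d-k}.$$
Cut this image by all hyperplanes spanned by images of vertices of $B(s)$, and apply Theorem 2.1(c) to each full-dimensional cell. This gives $O(1)$ pieces $(\iota,\tau)$, each with at most $C_1a$ bits. Split by the piece that holds $\pi(x)$.

If the piece has dimension less than $d-k$, compute $Z=\pi^{-1}(\operatorname{im}\iota)$ and attach the tree of Lemma 3.2.

If it has dimension $d-k$, so that $\iota=\mathrm{id}$, triangulate $B(s)\cap\pi^{-1}(\tau)$. Distinguish also the index of the first simplex $\rho$ containing $x$. We call the resulting children *principal*. In a principal child:

1. Add coordinates for $x\in\rho$ and for $\pi(x)\in\tau$.
2. Apply Proposition 2.2(b) to the inclusion $\rho\to\sigma$ with $\epsilon_j=2^{-hs_j}$, and to $\pi:\rho\to\tau$ with $\epsilon_j=1$.
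3. Attach the tree of Proposition 3.1 for the $(d-k,C_1a)$-system given by $\tau$.
4. At each node of that tree whose label $\ell$ defines a proper subspace of $\mathbb R^{d-k}$, compute $Z=\pi^{-1}(Z(\ell))$ and attach the tree of Lemma 3.2 for $\rho$ and $Z$.

The computation in item 4 takes $O(\log D)$ arithmetic operations, so it is tame. The labels of item 3 serve only for this computation, and are not labels of the tree under construction.

*Analysis.* Use the triple $(s,a,k)$ determined by $f$ and $\sigma^*$. Where $x\notin B(s)$, (3.6) gives $F\ge\beta\mathbf 1$. The form $F$ is also safe in conflicting children, including the one where (3.8) fails. For the other pieces of dimension less than $d-k$, it is safe by Lemma 3.2 with $f_1=f$. There remain the principal children without conflict.

Fix one. We claim that there are an integral affine $\phi\not\equiv0$ on $\mathbb R^{d-k}$ and a number $\gamma\in[2^{-O(h)}\beta,\beta]$ such that, with $\eta=2^{-K_1a}\gamma$,
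$$\phi\ge0\ \text{ on }\tau^*\cap\mathbb Z^{d-k},\qquad -2\beta\le\gamma\phi\le G\ \text{ on }\tau^*,\tag{3.9}$$
$$f_1:=f-\gamma\,\phi\circ\pi^*\ \ge\ -\eta\ \text{ on }\rho^*.\tag{3.10}$$

The function $z\mapsto\min\{f(y)\mid y\in R;\ \pi^*(y)=z\}$ is convex and piecewise affine. Its domains of linearity are convex hulls of images of vertices of $R$. So it agrees with an affine function $\bar f$ on the cell containing $\tau^*$. By convexity, $\bar f\circ\pi^*\le f$ on all of $R$.

Let $z\in\tau^*$ be an integer point, and work in the coordinates of (2.1). By the margin in Theorem 2.1(c), $z$ is a convex combination of a point of $\pi^*(R)$ and the projection of $p$, with weight $2^{-O(a)}$ on the latter. By (2.1) and (3.8), the fibre of $R$ over $z$ therefore contains an axis-parallel $k$-cube of side $2^{(K_2-C_1)a}$.

Shrink this cube to side $1$, towards a minimizer of $f$ on the fibre. The resulting cube contains an integer point, at which $f\ge0$. Since $G\le2^a\beta$, we obtain
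$$\bar f(z)\ \ge\ -2^{-(K_2-C_1)a}G\ \ge\ -2^{-a}N^{-d}\beta,\qquad N:=2^{(K_1+3)a}.\tag{3.11}$$

The function $\bar f$ has at most $d$ coefficients. By Dirichlet's theorem on simultaneous approximation, there are an integer $1\le N_1\le N^d$ and an integral affine $\phi$ such that all coefficients of $N_1\bar f/\beta-\phi$ have absolute value at most $1/N$. Put $\gamma=\beta/N_1$. Then
$$|\bar f-\gamma\phi|\le d\,2^{2a}\gamma/N\le\eta\quad\text{on }\pi^*(R).$$
This gives (3.10) and the bounds on $\gamma\phi$ in (3.9). With (3.11) it gives $\phi(z)>-1$, hence $\phi(z)\ge0$, at the integer points of $\tau^*$. Finally, $\gamma\phi(\pi^*(v))\le-\beta+\eta<0$, so $\phi\not\equiv0$. The claim follows.

Apply the induction hypothesis to $\phi$ on $\tau^*$, with $2\beta/\gamma$ in place of $\beta$ and $\kappa_1=2^{-c_{d-1}C_1a}$ in place of $\kappa$. Since $\gamma\kappa_1=2^a\eta\ge2^{5h}\eta$, there is a cut $\mathcal N$ such that
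$$\gamma\phi[\tau]+2^h\beta\,\delta(\tau)\ \ge\ 2^{5h}\eta\sum_{\nu\in\mathcal N}\chi_\nu,$$
where the $\chi_\nu$ are as in (3.1) for $\phi$. Two applications of (2.4), with (3.6) and (3.9), give
$$f[\sigma]\ \ge\ f_1[\rho]+\gamma\phi[\tau]-2^{4h+o(h)}\beta\,\delta(\sigma).$$
As $\eta\le\beta$, these inequalities imply $F\ge\sum_{\nu\in\mathcal N}u_\nu$, where, in the variables of $\nu$,
$$u_\nu=f_1[\rho]+2^{3h}\eta\,\delta(\sigma)+2^{5h}\eta\,\chi_\nu.$$

It remains to show that each $u_\nu$ is safe for $f$. Note that $\eta\ge2^{-D-O(h)}\ge2^{-2D}\ge\kappa$. If $\chi_\nu=\mathbf 1$, then (3.10) gives $u_\nu\ge\kappa\mathbf 1$.

Otherwise $\chi_\nu=\delta(\ell)$, and $\phi=0$ on $Z(\ell^*)$. This subspace is proper because $\phi\not\equiv0$, so the tree of Lemma 3.2 was attached at $\nu$. We have $f_1=f$ on $Z^*=(\pi^*)^{-1}(Z(\ell^*))$. Proposition 2.2(a) gives $\delta(\rho)+\delta(Z)\le2^h(\delta(\sigma)+\chi_\nu)$, and hence
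$$u_\nu\ge f_1[\rho]+2^{2h}\eta\big(\delta(\rho)+\delta(Z)\big).$$
The right side is safe by Lemma 3.2, with $\eta$ in place of $\beta$. Rule (S2) settles Case B.

**Constants and size.** The constants $C_1,K_1,K_2,Q,K$ are fixed in this order, and do not depend on $c_d$ or $D_0$. We then take $D_0$ and $c_d$ large enough for the estimates above. The argument for small lengths is valid for any such choice.

Let $n_d(D)$ be the number of nodes. Lemma 3.2 and Case B use $T^{O(1)}=\log^{O(1)}D$ branches, and nest at most two trees of smaller dimension. So they contribute $D^{o(1)}$ nodes. Only Case A calls the construction in dimension $d$. It has $(\log T)^{O(1)}$ splittings, each with $O(1)$ children. Therefore
$$n_d(D)\le(\log T)^{O(1)}\,n_d\big(O(D/T)\big)+D^{o(1)}.$$
For every $\varepsilon>0$, we have $(\log T)^{O(1)}\,O(1/T)^\varepsilon\le1/2$ for large $D$, because $T\to\infty$. Induction gives $n_d(D)=O(D^\varepsilon)$.

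Each node adds $D^{1+o(1)}$ to the size of its parent, by Proposition 2.2. Each map in a label has length proportional to the current length parameter. After that map, either the parameter is at least halved, or the dimension decreases and the parameter grows by at most a constant factor. So labels have $O(\log D)$ maps and $O(D)$ bits. $\square$

### 3.2. The integer hull

Let $\operatorname{dig}(A,b)$ be the $0$-$1$ vector listing the sign bit and the $L$ binary digits of each entry of $A$ and $b$.

**Theorem 3.3.** *Fix $m,n\ge1$. For every $L\ge2$ there are matrices $\mathrm M,\mathrm E$ with entries $0,\pm1$, and with at most $L^{1+o(1)}$ rows, columns and nonzero entries, that have the following properties. Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ have entries of absolute value less than $2^L$, and suppose that $\mathrm P$ is compact. Put*
$$r=(1,\operatorname{dig}(A,b),0,\dots,0),\qquad \Omega=\{q\mid\mathrm Mq=r;\ q\ge0\}.$$

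(a) *$\mathrm P_1=\mathrm E(\Omega)$.*

(b) *For every $c\in\mathbb R^n$, the integer program (1.1) and the linear program $\max\{c'\mathrm Eq\mid q\in\Omega\}$ have the same value, possibly $-\infty$.*

(c) *Let $(u^k,v^k)$ be generators of the cone $\{(u,v)\mid\mathrm E'u+\mathrm M'v\ge0\}$, which does not depend on $A$ or $b$. Then $\mathrm P_1$ is defined by the inequalities $\langle u^k,x\rangle+\langle v^k,r\rangle\ge0$.*

*The matrices can be constructed in time polynomial in $L$.*

*Proof.* By Cramer's rule, there is a power of two $N=2^{O(L)}$ such that all these polytopes $\mathrm P$ lie in the fixed simplex $\sigma=\{x\ge0\mid\sum_jx_j\le N\}$. Let $X$ be the set of triples $(A,b,x)$ with $A,b$ as in the statement and $x\in\mathrm P\cap\mathbb Z^n$.

The root system has bits $\zeta$ for $\operatorname{dig}(A,b)$, coordinates for $x\in\sigma$, and variables $x_j=N\lambda_j^\sigma$ for $1\le j\le n$. Split by piece $(\iota,\tau)$ of $\mathrm P$, using Theorem 2.1(c). In each child, add coordinates for $\iota^{-1}(x)\in\tau$ and the constraints of Proposition 2.2(b) with $\epsilon_j=1$. Attach the tree of Proposition 3.1 with $D=O(L)$.

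The resulting tree has $L^{o(1)}$ nodes, and each adds $L^{1+o(1)}$ to its parent. So its total size is $L^{1+o(1)}$. Introduce slack variables, and add the equations $\mathbf 1=1$ and $\zeta=\operatorname{dig}(A,b)$ at the root. This gives $\mathrm Mq=r$, $q\ge0$. Let $\mathrm E$ select the root variables $x_j$. The circuits and splittings were given explicitly, and we never need to know which parts are empty. So the construction takes polynomial time.

(a) The intended values show that $\mathrm P\cap\mathbb Z^n\subseteq\mathrm E(\Omega)$. Hence $\mathrm P_1\subseteq\mathrm E(\Omega)$.

Conversely, let $q\in\Omega$, and let $f$ be an integral affine function that is nonnegative on $\mathrm P\cap\mathbb Z^n$. Take $\zeta^*=\operatorname{dig}(A,b)$. At $q$, the form $\delta(\zeta)$ vanishes at the root, and hence in every child.

In a conflicting child, (2.5) gives $\mathbf 1=0$, so $f[\sigma]=0$. In any other child, Proposition 2.2 gives $\delta(\tau)=0$ and $f[\sigma]=(f\circ\iota^*)[\tau]$. This is nonnegative by Proposition 3.1, applied with $\beta$ large and $\kappa$ small. Summing over the children yields $f(\mathrm Eq)\ge0$.

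These inequalities define the rational polytope $\mathrm P_1$. If $\mathrm P_1$ is empty, the choice $f=-1$ shows that $\Omega$ is empty.

(b) This is immediate from (a).

(c) Apply Farkas's lemma to the system $\mathrm Eq=x$, $\mathrm Mq=r$, $q\ge0$, as in [14]. $\square$

**Remark 3.4.** The exponent $1$ is optimal, even if $\mathrm M$ and $\mathrm E$ may depend on $A,b$. The equation $x_1+\dots+x_n=b_1$ alone gives $2^L$ different integer hulls. Triples $(\mathrm M,\mathrm E,r)$ with entries $0,\pm1$, at most $s$ of them nonzero, describe only $2^{O(s\log s)}$ sets. Hence some hull requires $s$ to be at least a constant times $L/\log L$. This argument does not bound the number of inequalities in formulations with arbitrary real coefficients.

### 3.3. Arbitrarily many variables in fixed dimension

**Corollary 3.5.** *Fix $d\ge1$ and $\varepsilon>0$, and let $m,n$ be arbitrary. Suppose that $\mathrm P$ is compact and has dimension $d$, and that all minors of $[A\ b]$ have absolute value at most $\Delta$, where $\Delta\ge4$. Then $\mathrm P_1$ is a linear image of a polyhedron defined by equations and $O(n^{\lfloor d/2\rfloor}(\log\Delta)^{1+\varepsilon})$ inequalities.*

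*Proof.* We may assume that $\mathrm P$ contains an integer point $x^0$. Delete the variables that vanish on $\mathrm P$, so that $\ker A$ has dimension $d$. By Cramer's rule, $\mathrm P\subseteq[0,\Delta]^n$, and $\ker A$ contains $d$ independent integer vectors with entries bounded by $\Delta$. Hence the lattice $\ker A\cap\mathbb Z^n$ has a basis matrix $W$ with entries bounded by $d\Delta$.

It suffices to describe the integer hull of $\{y\in\mathbb R^d\mid x^0+Wy\ge0\}$. This system has $n_0\le\min(n,\Delta^{O(1)})$ distinct inequalities, each with $O(\log\Delta)$ bits.

Relax each inequality by an amount in $[0,1)$, which preserves the integer points. To prevent any $d+1$ of the hyperplanes from meeting, the vector of amounts need only avoid $n_0^{d+1}$ hyperplanes. This is possible with amounts of $O(\log n_0)$ bits. The relaxed polytope is then simple. By the upper bound theorem [18], it has $O(n^{\lfloor d/2\rfloor})$ vertices, each lying in $d!$ complete flags of faces. A pulling triangulation has at most one simplex per flag, and its vertices have $O(\log\Delta)$ bits.

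After an integer translation into the positive orthant and the addition of slack variables, each simplex becomes a compact polytope in standard form. It has $d+1$ equations, $2d+1$ variables and integer data of length $O(\log\Delta)$. Apply Theorem 3.3 to each simplex that contains an integer point. The convex hull of the union of these integer hulls is described by homogenizing their formulations and adding one nonnegative multiplier for each [2]. $\square$

## 4. Conclusion

For fixed $m$ and $n$, one pair of matrices with entries $0,\pm1$ and almost linear size describes the integer hulls of all compact polytopes $\{x\ge0\mid Ax=b\}$ with data of a given length. The digits of the data form the right-hand side, and the exponent of the size is optimal for such matrices.

Two questions remain open here. The first is how small the dependence on the dimension can be made. The second is whether the factor $n^{\lfloor d/2\rfloor}$ in Corollary 3.5 can be made almost linear in $n$.

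## References

[1] D. Avis, D. Bremner, H.R. Tiwary, O. Watanabe. Polynomial size linear programs for problems in P, *Discrete Appl. Math.* **265** (2019), 22–39.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.* **89** (1998), 3–44.

[3] I. Bárány, R. Howe, L. Lovász. On integer points in polyhedra: a lower bound, *Combinatorica* **12** (1992), 135–142.

[4] A. Bhardwaj, V. Narayanan. Split cuts in fixed integer dimensions, arXiv:2611.02169, 2026.

[5] W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra, *Combinatorica* **12** (1992), 27–37.

[6] F. Eisenbrand, G. Rote. Fast reduction of ternary quadratic forms, in *Cryptography and Lattices*, Lecture Notes in Comput. Sci. 2146, Springer, 2001, 32–44.

[7] F. Eisenbrand, T. Rothvoss. A parameterized linear formulation of the integer hull, arXiv:2501.02347, 2025.

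[8] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma, arXiv:1707.00481, 2017.

[9] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7** (1987), 49–65.

[10] P. Hrubeš. On ε-sensitive monotone computations, *Comput. Complexity* **29** (2020); ECCC report TR19-034.

[11] K. Jansen, L. Rohwedder. On integer programming, discrepancy, and convolution, arXiv:1803.04744, 2018.

[12] P. Kolman, M. Koreček, H.R. Tiwary. Virtual extended formulations from efficient optimization, arXiv:2612.21167, 2026.

[13] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes, arXiv:2006.08836, 2020.

[14] J.B. Lasserre. The integer hull of a convex rational polytope, *Discrete Comput. Geom.* **32** (2004), 129–139.

[15] A.K. Lenstra, H.W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients, *Math. Ann.* **261** (1982), 515–534.

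[16] H.W. Lenstra. Integer programming with a fixed number of variables, *Math. Oper. Res.* **8** (1983), 538–548.

[17] G.P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I, *Math. Programming* **10** (1976), 147–175.

[18] P. McMullen. The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970), 179–184.

[19] A. Schönhage. Fast reduction and composition of binary quadratic forms, *Proc. ISSAC 1991*, 128–133.

[20] I. Wegener. *The Complexity of Boolean Functions*, Wiley–Teubner, 1987.
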